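\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Inexact Descent Ascent\\
on Two-stage Stochastic Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Chen proved subsequence and global convergence of an inexact parallel
proximal gradient descent ascent algorithm for two-stage stochastic minimax
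problems. We give a short proof of their theorem. One monotonicity inequality
handles the second stage. For the first stage, we show directly that the value
function plus the gap of the inner maximization decreases along the iterates,
up to the squared tolerance. This needs neither smoothness of the value
function nor a recursion for the distance to the inner maximizer. Apart from
textbook facts, only the \L ojasiewicz inequality is quoted. The proof covers
larger stepsizes and tolerances than the original one.
\end{abstract}

\section{Introduction}

Our subject is the sample average approximation
\begin{equation}\label{eq:saa}
\min_{x\in X}\max_{y\in Y}\;\psi_N(x,y):=f(x)+\psi_1(x,y)
+\frac1N\sum_{i=1}^N\psi_2(x,y,\xi^i)-g(y)
\end{equation}
of a two-stage stochastic minimax problem. The samples $\xi^1,\dots,\xi^N$ are
fixed, and the second-stage value is
\begin{equation}\label{eq:second}
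\psi_2(x,y,\xi):=\min_{x_2\in X_2(x,\xi)}\;\max_{y_2\in Y_2(y,\xi)}
F_2(x_2,y_2,\xi),
\end{equation}
with the polyhedra
\begin{align*}
X_2(x,\xi)&:=\{x_2: T(\xi)x+W(\xi)x_2\le h(\xi)\},\\
Y_2(y,\xi)&:=\{y_2: A(\xi)y+B(\xi)y_2\le c(\xi)\}.
\end{align*}
As in \cite{SC}, the sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are
nonempty, convex and compact, the functions $f$ and $g$ are real-valued and
lower semicontinuous (lsc), $\psi_1$ has a Lipschitz gradient, and there is
$\sigma>0$ such that $g-\psi_1(x,\cdot)$ is $\sigma$-strongly convex for each
$x\in X$. Problem \eqref{eq:saa} asks for a minimizer of the value function
\[
\Psi_N(x):=\max_{y\in Y}\psi_N(x,y)\quad(x\in X),\qquad
\Psi_N(x):=+\infty\quad(x\notin X).
\]

Sun and Chen \cite{SC} introduced this model together with the inexact parallel
proximal gradient descent ascent (IPPGDA) algorithm. Their main convergence
theorem \cite[Theorem 5.1]{SC} says that the cluster points of the iterates are
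critical for $\Psi_N$, and that the whole sequence converges when the problem
is semialgebraic. They treat the second stage by a nonsmooth implicit function
theorem and bounds on generalized Jacobians. For the first stage they follow
Cohen and Teboulle \cite{CT}. The inner maximizer is shown to be Lipschitz and
the inner maximum to be smooth. A perturbed contraction is then derived for the
distance from the iterate to the maximizer, and a suitably weighted square of
this distance is added to $\Psi_N$. An abstract theorem of \cite{CT} on
perturbed descent sequences finishes the proof.

For single-stage problems with exact gradients, a Lyapunov function of that
kind was used earlier by Chen et al.\ \cite{CZXL}. Two simplifications appeared
in 2026. Tapia-Riera et al.\ \cite{TCP} shortened the analysis of the
alternating method without a nonsmooth term in $x$. They retain the smoothness
of the inner maximum and the distance recursion, and obtain approximate
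stationary points. Ma et al.\ \cite{MXZ} obtained convergence of the iterates
by adding a multiple of the squared norm of the $y$-gradient to the objective,
which they assume to be unconstrained and of class $C^3$. Neither result
applies to \eqref{eq:saa}.

We work with the function
\begin{equation}\label{eq:V}
V(x,y):=\Psi_N(x)+\bigl[\Psi_N(x)-\psi_N(x,y)\bigr].
\end{equation}
The idea of adding a multiple of the inner gap to the value function is taken
from Yang et al.\ \cite{YKH,YOLH}, who used it for smooth problems under
Polyak--\L ojasiewicz conditions. Our proof is shorter than that of \cite{SC}
for three reasons.

\begin{itemize}
\item A single error bound, proved by a monotonicity argument in the manner of
Pang \cite{Pang}, gives both the smoothness of $\psi_2$ and the accuracy of the
computed gradients. No implicit function theorem is needed.

\item The decrease of $V$ follows from one identity and the Cauchy--Schwarz
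inequality (Lemma \ref{l:key}). This estimate is the main point of the paper.
It uses no Danskin theorem, no Lipschitz bound for the maximizer and no
contraction, and $V$ has no weight to be tuned.

\item The same lemma gives a quadratic minorant of $\Psi_N$ at each iterate, so
one passage to the limit yields both criticality and convergence of the values.
Finite length then takes a few lines of the usual \L ojasiewicz argument
\cite{ABS,BST}. The use there of the tail sum of squared errors, and the
admissible error rate $O(k^{-\tau})$ with $\tau>1$, are due to Sun et al.\
\cite{SJCZ}.
\end{itemize}

The statement of \cite[Theorem 5.1]{SC} leaves implicit some hypotheses that
its proof uses: the conditions on stepsizes and tolerances in
\cite[Lemma 5.4]{SC} and, for global convergence, the semialgebraicity of $X$
and $Y$. Remark \ref{r:compare} checks that our conditions on stepsizes and
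tolerances are weaker. Example \ref{ex} shows that global convergence is false
for arbitrary convex compact sets.

Section 2 collects the assumptions and the quoted inequality. Section 3 deals
with the second stage. Section 4 states the algorithm and proves the theorem,
and Section 5 contains closing comments.

\medskip
{\bf Notation} Norms are Euclidean. We write $\partial$ for the limiting
subdifferential and $\crit\Theta:=\{x:0\in\partial\Theta(x)\}$. The letter $C$
stands for positive constants that may change from line to line. They never
depend on the iteration index or on the points being compared.

\section{Assumptions and concepts}

\begin{assumption}\label{a:second}
For $i=1,\dots,N$, the function $F_2(\cdot,\cdot,\xi^i)$ is $\sigma$-strongly
convex in $x_2$, is $\sigma$-strongly concave in $y_2$ and has a Lipschitz
gradient, and the matrices $W(\xi^i)$ and $B(\xi^i)$ have full row rank.
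\end{assumption}

In the model of \cite{SC}, under Assumption 2.1 of that paper, this holds with
probability one. The next assumption is used only for global convergence.

\begin{assumption}\label{a:sa}
The functions $f$, $g$, $\psi_1$, $F_2(\cdot,\cdot,\xi^i)$, $i=1,\dots,N$, and
the sets $X$, $Y$ are semialgebraic.
\end{assumption}

We need one property of subgradients, which is immediate from their
definition. If $\Theta(x)$ is finite and
\[
\Theta(x')\ge\Theta(x)+\langle\zeta,x'-x\rangle-C\|x'-x\|^2
\quad\text{for all }x',
\]
then $\zeta$ is a Fr\'echet subgradient of $\Theta$ at $x$, hence also a
limiting and a Clarke subgradient. We also need the nonsmooth \L ojasiewicz
inequality; see \cite{BDLS} and \cite[Section 4.3]{ABRS}.

\begin{theorem}\label{t:KL}
Let $\Theta:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lsc and
semialgebraic, and let $\bar x\in\crit\Theta$. There are $\gamma>1$ and
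$C,\eta>0$ such that
\[
\Theta(x)-\Theta(\bar x)\le C\|\zeta\|^\gamma
\]
whenever $\|x-\bar x\|<\eta$, $\Theta(x)<\Theta(\bar x)+\eta$ and
$\zeta\in\partial\Theta(x)$.
\end{theorem}

\section{Properties of the second-stage problem}

Fix one sample and omit it from the notation. Put $z=(x_2,y_2)$ and
\[
G(z):=\begin{pmatrix}\nabla_{x_2}F_2(z)\\-\nabla_{y_2}F_2(z)\end{pmatrix},\quad
M:=\begin{pmatrix}W&0\\0&B\end{pmatrix},\quad
b(x,y):=\begin{pmatrix}h-Tx\\c-Ay\end{pmatrix}.
\]
By Assumption \ref{a:second}, $G$ is Lipschitz and $\sigma$-strongly monotone,
and $M$ is surjective. With multipliers $\pi=(\pi_x,\pi_y)$ and $\mu=(z,\pi)$,
the KKT system of \eqref{eq:second} is
\begin{equation}\label{eq:H}
H(\mu;x,y):=\begin{pmatrix}G(z)+M^\top\pi\\
\min(\pi,\;b(x,y)-Mz)\end{pmatrix}=0,
\end{equation}
the minimum being taken in each coordinate.

\begin{lemma}\label{l:eb}
Under Assumption \ref{a:second}, system \eqref{eq:H} has exactly one solution
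$\mu(x,y)$ for each $(x,y)\in\mathbb R^n\times\mathbb R^m$, and
\begin{equation}\label{eq:eb}
\|\mu-\mu(x,y)\|\le C\|H(\mu;x,y)\|\quad\text{for all }\mu,x,y.
\end{equation}
Moreover, $\mu(\cdot,\cdot)$ is Lipschitz.
\end{lemma}

\begin{proof}
Write $b=b(x,y)$. The polyhedron $\{z:Mz\le b\}$ is nonempty, so the strongly
monotone variational inequality defined on it by $G$ has a solution $z^*$.
Farkas' lemma gives $\pi^*$ such that $(z^*,\pi^*)$ solves \eqref{eq:H}.

Take any $\mu=(z,\pi)$. Let $(s_1,s_2)=H(\mu;x,y)$, let $\rho$ be its norm, and
put $\Delta z=z-z^*$, $\Delta\pi=\pi-\pi^*$. We have
$M^\top\Delta\pi=s_1-(G(z)-G(z^*))$ and $M^\top$ is injective, so
\begin{equation}\label{eq:dpi}
\|\Delta\pi\|\le C(\rho+\|\Delta z\|).
\end{equation}
The vectors $\pi-s_2$ and $b-Mz-s_2$ are nonnegative and orthogonal, and so are
$\pi^*$ and $b-Mz^*$. Hence their differences satisfy
$\langle\Delta\pi-s_2,-M\Delta z-s_2\rangle\le0$. It follows that
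\begin{align*}
\sigma\|\Delta z\|^2&\le\langle G(z)-G(z^*),\Delta z\rangle
=\langle s_1,\Delta z\rangle-\langle\Delta\pi,M\Delta z\rangle\\
&\le\langle s_1,\Delta z\rangle+\langle s_2,\Delta\pi-M\Delta z\rangle
\le C\rho(\rho+\|\Delta z\|).
\end{align*}
Thus $\|\Delta z\|\le C\rho$. With \eqref{eq:dpi}, this proves \eqref{eq:eb}
and uniqueness. Finally, take $\mu=\mu(x',y')$ in \eqref{eq:eb}. Since
$H(\mu;x',y')=0$, we have $\|H(\mu;x,y)\|\le\|b(x,y)-b(x',y')\|$, which gives
the Lipschitz property.
\end{proof}

\begin{proposition}\label{p:smooth}
Under Assumption \ref{a:second}, $\psi_2$ is convex in $x$, concave in $y$ and
differentiable, with the Lipschitz gradient
\[
\nabla\psi_2(x,y)=\bigl(T^\top\pi_x(x,y),\,-A^\top\pi_y(x,y)\bigr).
\]
\end{proposition}

\begin{proof}
Let $(x_2,y_2,\pi_x,\pi_y)=\mu(x,y)$, and mark the components of $\mu(x',y)$
with primes. KKT points of a convex-concave problem are saddle points, and
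$y_2$ is feasible in both problems. Therefore
\begin{align*}
\psi_2(x',y)=F_2(x_2',y_2')\ge F_2(x_2',y_2)
&\ge F_2(x_2,y_2)+\langle\pi_x,Wx_2-Wx_2'\rangle\\
&\ge\psi_2(x,y)+\langle T^\top\pi_x,x'-x\rangle.
\end{align*}
The second inequality uses convexity and
$\nabla_{x_2}F_2(x_2,y_2)=-W^\top\pi_x$. The third uses
$\langle\pi_x,Wx_2\rangle=\langle\pi_x,h-Tx\rangle$, $\pi_x\ge0$ and
$Wx_2'\le h-Tx'$. So $\psi_2(\cdot,y)$ is convex, and exchanging $x$ and $x'$
gives
\[
0\le\psi_2(x',y)-\psi_2(x,y)-\langle T^\top\pi_x,x'-x\rangle
\le\langle T^\top(\pi_x'-\pi_x),x'-x\rangle.
\]
The right side is at most $C\|x'-x\|^2$ by Lemma \ref{l:eb}, so
$\nabla_x\psi_2=T^\top\pi_x$. The same argument for $-F_2$, with the players
exchanged, gives the assertions in $y$. Both partial gradients are Lipschitz in
$(x,y)$ by Lemma \ref{l:eb}.
\end{proof}

\section{The IPPGDA algorithm and its convergence}

Algorithm \ref{alg} is the method of \cite{SC}. We write $H_i$ for the map
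\eqref{eq:H} of the sample $\xi^i$. Both subproblems have solutions by
semicontinuity and compactness, and any solution may be chosen. Discarding the
first iterate if necessary, we assume that $(x^1,y^1)\in X\times Y$.

\begin{algorithm}[H]
\caption{IPPGDA \cite{SC}}\label{alg}
\begin{algorithmic}[1]
\Require $(x^1,y^1)$, stepsizes $\beta_x,\beta_y>0$, tolerances $\epsilon_k\ge0$
\For{$k=1,2,\dots$}
\State for each $i$, find $\mu^{k,i}=(z^{k,i},\pi_x^{k,i},\pi_y^{k,i})$ with
$\|H_i(\mu^{k,i};x^k,y^k)\|\le\epsilon_k$
\State $v_x^k=\nabla_x\psi_1(x^k,y^k)+\frac1N\sum_iT(\xi^i)^\top\pi_x^{k,i}$
\State $v_y^k=\nabla_y\psi_1(x^k,y^k)-\frac1N\sum_iA(\xi^i)^\top\pi_y^{k,i}$
\State $y^{k+1}\in\argmax_{y\in Y}
\{\langle v_y^k,y\rangle-g(y)-\frac1{2\beta_y}\|y-y^k\|^2\}$
\State $x^{k+1}\in\argmin_{x\in X}
\{\langle v_x^k,x\rangle+f(x)+\frac1{2\beta_x}\|x-x^k\|^2\}$
\EndFor
\end{algorithmic}
\end{algorithm}

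Let Assumption \ref{a:second} hold and put
$\phi:=\psi_1+\frac1N\sum_i\psi_2(\cdot,\cdot,\xi^i)$, so that
$\psi_N=f+\phi-g$. By Proposition \ref{p:smooth} and \eqref{eq:eb},
$\nabla\phi$ is Lipschitz and
\begin{equation}\label{eq:err}
\|(v_x^k,v_y^k)-\nabla\phi(x^k,y^k)\|\le C\epsilon_k.
\end{equation}
Let $L_{xx}$ and $L_{xy}$ be positive Lipschitz constants of $\nabla_x\phi$ on
$X\times Y$ in $x$ and in $y$, respectively. Let $L_{yx}$ and $L_{yy}$ be the
corresponding constants for $\nabla_y\phi$. Our stepsize condition is
\begin{equation}\label{eq:steps}
\beta_y\le\frac1{L_{yy}},\qquad
\frac1{\beta_x}>L_{xx}+\frac{KL_{xy}L_{yx}}{\sigma},
\qquad\text{where } K:=3+\frac4{\sigma\beta_y}.
\end{equation}

For $x\in X$, the function $\psi_N(x,\cdot)$ is upper semicontinuous and
$\sigma$-strongly concave, so it has a unique maximizer $\tilde y(x)$ on $Y$.
On the compact set $X$, $\Psi_N$ is a finite-valued supremum of lsc functions.
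It is therefore lsc and bounded below.

\subsection{Estimates for one iteration}

We use strong concavity in the following form. If $x\in X$, $q$ is
differentiable and $y_0$ maximizes $\psi_N(x,\cdot)-q$ on $Y$, then
\begin{equation}\label{eq:opt}
\psi_N(x,y')-\psi_N(x,y_0)\le\langle\nabla q(y_0),y'-y_0\rangle
-\frac\sigma2\|y'-y_0\|^2\qquad(y'\in Y).
\end{equation}
Indeed, for $y_t=y_0+t(y'-y_0)$ with $0<t<1$, maximality and strong concavity
give
\[
q(y_t)-q(y_0)\ge t\bigl[\psi_N(x,y')-\psi_N(x,y_0)\bigr]
+\frac\sigma2t(1-t)\|y'-y_0\|^2,
\]
and we divide by $t$ and let $t\downarrow0$. The case $q=0$ reads
\begin{equation}\label{eq:growth}
\Psi_N(x)-\psi_N(x,y')\ge\frac\sigma2\|y'-\tilde y(x)\|^2\qquad(y'\in Y).
\end{equation}

Put $V_k:=V(x^k,y^k)$. In this subsection we fix $k$, drop the index $k$, and
write a superscript $+$ for the index $k+1$. Let $\tilde y=\tilde y(x)$ and
$\tilde y^+=\tilde y(x^+)$. The path $y,y^+,\tilde y,\tilde y^+$ has legs of
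lengths
\[
p_1:=\|y^+-y\|,\qquad p_2:=\|\tilde y-y^+\|,\qquad
p_3:=\|\tilde y^+-\tilde y\|.
\]
We measure the size of the iteration by
\[
r=r_k:=d+e+\epsilon,\quad\text{where}\quad
d:=\|x^+-x\|,\quad e:=\|\tilde y^+-y\|+\|\tilde y^+-y^+\|.
\]
The triangle inequality gives $p_1\le e\le p_1+2p_2+2p_3$.

\begin{lemma}\label{l:y}
Under Assumption \ref{a:second} and \eqref{eq:steps},
\begin{align}
\psi_N(x,y^+)-\psi_N(x,y)
&\ge\frac\sigma2\bigl(p_1^2+\sigma\beta_yp_2^2\bigr)-C\epsilon r,
\label{eq:ascent}\\
\psi_N(x,\tilde y^+)-\psi_N(x,y^+)&\le Cr^2.\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
By step 5, \eqref{eq:opt} holds for $y_0=y^+$ and
$q=\phi(x,\cdot)-\langle v_y,\cdot\rangle+\frac1{2\beta_y}\|\cdot-y\|^2$. Let
$w=\nabla q(y^+)$. From \eqref{eq:err} and $\beta_yL_{yy}\le1$ we get
\[
\|\beta_yw-(y^+-y)\|=\beta_y\|\nabla_y\phi(x,y^+)-v_y\|\le p_1+C\epsilon.
\]
Hence $\|w\|\le Cr$. Squaring the same inequality and cancelling $p_1^2$ gives
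\[
\langle w,y^+-y\rangle\ge\frac{\beta_y}2\|w\|^2-C\epsilon r.
\]
Now use \eqref{eq:opt} three times. The choice $y'=\tilde y$, added to
\eqref{eq:growth} at $y^+$, gives $\|w\|\ge\sigma p_2$. The choice $y'=y$ then
gives \eqref{eq:ascent}, and $y'=\tilde y^+$ gives \eqref{eq:near}.
\end{proof}

\begin{lemma}\label{l:key}
Under Assumption \ref{a:second} and \eqref{eq:steps}, there are
$\alpha,C_0>0$ such that, for every $k$,
\begin{itemize}
\item[(i)] $V_{k+1}\le V_k-\alpha r_k^2+C_0\epsilon_k^2$;
\item[(ii)] $0\le V_{k+1}-\Psi_N(x^{k+1})\le Cr_k^2$;
\item[(iii)] some $\zeta^{k+1}$ with $\|\zeta^{k+1}\|\le Cr_k$ satisfies, for
all $x'\in\mathbb R^n$,
\[
\Psi_N(x')\ge\Psi_N(x^{k+1})+\langle\zeta^{k+1},x'-x^{k+1}\rangle
-C\|x'-x^{k+1}\|^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider the effect of the $x$-step against a fixed $y'\in Y$:
\begin{align*}
D(y')&:=\psi_N(x^+,y')-\psi_N(x,y')\\
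&\phantom{:}=f(x^+)-f(x)
+\int_0^1\langle\nabla_x\phi(x+t(x^+-x),y'),x^+-x\rangle\,dt.
\end{align*}
The first expression shows that $\|\nabla D\|\le L_{yx}d$ on $Y$, and the
second that $D$ is $L_{xy}d$-Lipschitz. So $D$ is $Ld$-Lipschitz on $Y$, where
$L:=\min\{L_{xy},L_{yx}\}$. Comparing $x^+$ with $x$ in step 6 gives
$f(x^+)-f(x)\le-\langle v_x,x^+-x\rangle-d^2/(2\beta_x)$. By \eqref{eq:err},
\begin{equation}\label{eq:D}
D(y)\le-\frac a2d^2+C\epsilon r,\qquad a:=\frac1{\beta_x}-L_{xx}.
\end{equation}

(i) Expanding the definitions of $V$ and $D$ verifies the identity
\begin{align*}
V_{k+1}-V_k={}&\bigl[2D(\tilde y^+)-D(y^+)\bigr]
-\bigl[\psi_N(x,y^+)-\psi_N(x,y)\bigr]\\
&-2\bigl[\Psi_N(x)-\psi_N(x,\tilde y^+)\bigr].
\end{align*}
The first bracket is at most $D(y)+Lde$, because $D$ is $Ld$-Lipschitz. The
second is bounded below in \eqref{eq:ascent}. The third is at least
$\sigma p_3^2/2$ by \eqref{eq:growth}. With \eqref{eq:D} we obtain
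\[
V_{k+1}-V_k\le-\frac a2d^2+Lde
-\frac\sigma2\bigl(p_1^2+\sigma\beta_yp_2^2+2p_3^2\bigr)+C\epsilon r.
\]
By the Cauchy--Schwarz inequality,
\[
e^2\le(p_1+2p_2+2p_3)^2\le K\bigl(p_1^2+\sigma\beta_yp_2^2+2p_3^2\bigr).
\]
Consequently,
\[
V_{k+1}-V_k\le-Q(d,e)+C\epsilon r,\qquad
Q(d,e):=\frac a2d^2-Lde+\frac\sigma{2K}e^2.
\]
Condition \eqref{eq:steps} gives $a\sigma>KL^2$, so the form $Q$ is positive
definite. Hence $Q(d,e)+\epsilon^2\ge2\alpha r^2$ for a fixed $\alpha>0$. Since
$C\epsilon r\le\alpha r^2+C^2\epsilon^2/(4\alpha)$, part (i) follows.

(ii) The difference in question is the inner gap at $(x^+,y^+)$, so it is
nonnegative. It equals
\[
\bigl[D(\tilde y^+)-D(y^+)\bigr]
+\bigl[\psi_N(x,\tilde y^+)-\psi_N(x,y^+)\bigr],
\]
which is at most $Lde+Cr^2$ by \eqref{eq:near}.

(iii) We may assume $x'\in X$. Put $u=v_x+(x^+-x)/\beta_x$. Comparing $x^+$
with $x'$ in step 6, and using the Lipschitz continuity of $\nabla_x\phi$, we
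have
\begin{align*}
f(x')&\ge f(x^+)-\langle u,x'-x^+\rangle-\frac1{2\beta_x}\|x'-x^+\|^2,\\
\phi(x',\tilde y^+)&\ge\phi(x^+,\tilde y^+)
+\langle\nabla_x\phi(x^+,\tilde y^+),x'-x^+\rangle
-\frac{L_{xx}}2\|x'-x^+\|^2.
\end{align*}
Add these and subtract $g(\tilde y^+)$. As
$\Psi_N(x')\ge\psi_N(x',\tilde y^+)$, the required inequality holds with
$\zeta^{k+1}=\nabla_x\phi(x^+,\tilde y^+)-u$. By \eqref{eq:err}, this vector
has norm at most $(L_{xx}+1/\beta_x)d+L_{xy}e+C\epsilon$.
\end{proof}

\subsection{Convergence of subsequences and of the whole sequence}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:second} and \eqref{eq:steps} hold, and let
$\sum_k\epsilon_k^2<\infty$. The iterates of Algorithm \ref{alg} have the
following properties.
\begin{itemize}
\item[(i)] The set $\Omega$ of cluster points of $\{x^k\}$ is nonempty, compact
and contained in $\crit\Psi_N$, $\dist(x^k,\Omega)\to0$, and $\Psi_N$ is finite
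and constant on $\Omega$. If $x^k\to\bar x$ along a subsequence, then
$y^k\to\tilde y(\bar x)$ along the same subsequence.
\item[(ii)] Suppose also that $\epsilon_k=O(k^{-\tau})$ for some $\tau>1$, and
that $\Psi_N$ is semialgebraic, as it is under Assumption \ref{a:sa}. Then
\[
\sum_{k=1}^\infty\bigl(\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|\bigr)<\infty,
\]
and $(x^k,y^k)\to(\bar x,\tilde y(\bar x))$ for some $\bar x\in\crit\Psi_N$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $E_k:=V_k+C_0\sum_{j\ge k}\epsilon_j^2$. Then
$E_k\ge\inf\Psi_N>-\infty$, and $E_k-E_{k+1}\ge\alpha r_k^2$ by Lemma
\ref{l:key}(i). So $E_k$ decreases to a finite limit $\Psi^*$, and
\begin{equation}\label{eq:tail}
R_k:=\sum_{j\ge k}r_j^2\le\frac{E_k-\Psi^*}{\alpha}.
\end{equation}
In particular $r_k\to0$. By Lemma \ref{l:key}(ii), $\Psi_N(x^k)\to\Psi^*$ and
the inner gap $\Psi_N(x^k)-\psi_N(x^k,y^k)$ tends to zero.

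Since $X$ is compact, $\Omega$ is nonempty and compact and
$\dist(x^k,\Omega)\to0$. Let $x^k\to\bar x$ along a subsequence. Passing to the
limit in Lemma \ref{l:key}(iii) gives
\[
\Psi_N(x')\ge\Psi^*-C\|x'-\bar x\|^2\qquad(x'\in\mathbb R^n).
\]
Lower semicontinuity gives $\Psi_N(\bar x)\le\Psi^*$. Taking $x'=\bar x$, we
conclude that $\Psi_N(\bar x)=\Psi^*$, and the displayed inequality then shows
that $0\in\partial\Psi_N(\bar x)$. Because the gap vanishes, each $y'\in Y$
satisfies
\[
\phi(x^k,y')-g(y')\le\phi(x^k,y^k)-g(y^k)+o(1).
\]
As $g$ is lsc, every cluster point of $y^k$ along the subsequence maximizes
$\psi_N(\bar x,\cdot)$ on $Y$, and so equals $\tilde y(\bar x)$. Compactness of
$Y$ completes the proof of (i).

(ii) Under Assumption \ref{a:sa}, the graphs of $\psi_2(\cdot,\cdot,\xi^i)$ and
of $\Psi_N$ are defined by first-order formulas in semialgebraic data. They are
semialgebraic by the Tarski--Seidenberg theorem.

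Step 2 remains satisfied when the tolerances are enlarged, so we may take
$\epsilon_k$ to be a positive multiple of $k^{-\tau}$. Then $r_k>0$ and
\[
\sum_{j>k}\epsilon_j^2\le Ck^{1-2\tau}\le Cr_k^{2-1/\tau}.
\]
Cover $\Omega$ by finitely many of the balls that Theorem \ref{t:KL} provides
at its points. Let $\gamma\in(1,2)$ be the smallest of their exponents and
$2-1/\tau$. By (i) and Lemma \ref{l:key}(iii), we have
$\Psi_N(x^{k+1})-\Psi^*\le Cr_k^\gamma$ for large $k$. Together with
\eqref{eq:tail} and Lemma \ref{l:key}(ii), this gives, for large $k$,
\[
R_k\le r_k^2+\frac{E_{k+1}-\Psi^*}{\alpha}
\le C\bigl(r_k^2+r_k^\gamma+r_k^{2-1/\tau}\bigr)\le Cr_k^\gamma.
\]
Therefore
\[
r_k=\frac{R_k-R_{k+1}}{r_k}\le C\,\frac{R_k-R_{k+1}}{R_k^{1/\gamma}}
\le C\int_{R_{k+1}}^{R_k}t^{-1/\gamma}\,dt.
\]
The integrand is integrable at zero, so $\sum_kr_k<\infty$. Since
$\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|\le r_k$, the iterates have finite length and
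converge. Part (i) identifies the limit.
\end{proof}

\subsection{Comparison of the hypotheses}

\begin{remark}\label{r:compare}
Theorem \ref{t:main} covers all the parameters admitted in \cite{SC}. That
analysis uses $\beta_y=1/L_{yy}$ (see the proof of \cite[Lemma 5.2]{SC}), so
$K=4\kappa+3$ with $\kappa=L_{yy}/\sigma$. In \cite[Lemma 5.4]{SC} it is
required that, for some $\beta\in(0,1/(2\kappa+1))$,
\[
\frac1{\beta_x}\ge L_{xx}+\frac{L_{xy}L_{yx}}\sigma+1+L_{xy}^2
+\frac{(1+\beta)(2\kappa+2)(2\kappa+1)}{1-\beta-2\beta\kappa}
\,\frac{L_{yx}^2}{\sigma^2}.
\]
The sum of the last two terms exceeds
\[
L_{xy}^2+(2\kappa+1)^2\frac{L_{yx}^2}{\sigma^2}
\ge(4\kappa+2)\frac{L_{xy}L_{yx}}\sigma,
\]
so \eqref{eq:steps} holds. The same lemma forces the bounds $\delta^k$ on the
gradient errors to satisfy $\delta^k\le\delta^{k-1}/\sqrt2$, and the tolerances
of \cite{SC} are a fixed multiple of $\delta^k$. Thus
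$\epsilon_k=O(2^{-k/2})$, which meets both of our tolerance conditions.
\end{remark}

The proof of global convergence in \cite{SC} rests on the semialgebraicity of
$\Psi_N$, which is our hypothesis in Theorem \ref{t:main}(ii). However,
\cite[Assumption 5.1]{SC} lists only the functions and not the sets. The
following example, which plays no part in the proof above, shows that the
functions alone do not suffice.

\begin{example}\label{ex}
Take $Y=[-1,1]$, $g(y)=y^2/2$, $\psi_1=0$, $F_2=(x_2^2-y_2^2)/2$, $W=B=1$, and
let $T,A,h,c$ vanish. Then $v_x^k=0$. Fix any admissible stepsizes; they do not
depend on $f$ or $X$. Define
\begin{gather*}
S:=\{u\in\mathbb R^4:u_1^2+u_2^2=1,\ u_3^2=4u_4\le4\},\\
u^j:=(\cos\ln j,\ \sin\ln j,\ 2j^{-1/2},\ j^{-1})\in S\qquad(j\ge1).
\end{gather*}
Let $f(u)=u_4/\beta_x$ on $S$ and $f(u)=1/\beta_x$ elsewhere. This function is
lsc and semialgebraic. Let $P$ be the closure of $\{u^j\}$ and $X$ its convex
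hull. Each point of $S$ is extreme in the convex set
$\{u_1^2+u_2^2\le1,\ u_3^2\le4u_4\}\supset X$, so $X\cap S=P$.

From the point $u^k$, step 6 minimizes
$J_k(u):=2\beta_xf(u)+\|u-u^k\|^2-2/k$ over $X$. We have $J_k\ge0$ off $S$, and
\[
J_k(u^j)=\|u^j-u^k\|^2-\frac{2(j-k)}{jk}.
\]
This is clearly nonnegative for $j\le k$. For $j\ge9k$, the third coordinate
alone makes it nonnegative, and so $J_k\ge0$ at the limit points of $\{u^j\}$
too. For $k+45\le j\le9k$, we have $\ln(j/k)<\pi$, and the first two
coordinates contribute at least
\[
\frac4{\pi^2}\ln^2\frac jk\ge\frac{4(j-k)^2}{\pi^2j^2}
\ge\frac{20}{\pi^2}\,\frac{j-k}{jk},
\]
so again $J_k(u^j)\ge0$. Finally, $k^2J_k(u^{k+i})\to i^2-2i$ for each
$i=1,\dots,44$. Hence $u^{k+1}$ is the unique minimizer for all large $k$.
Started at such a point $u^k$, the algorithm generates
$u^{k+1},u^{k+2},\dots$, whose cluster points fill a circle.
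\end{example}

\section{Conclusion}

The convergence theorem of Sun and Chen follows from the error bound
\eqref{eq:eb} for the second stage and the decrease of $2\Psi_N-\psi_N$ in the
first stage. The second-stage solver enters only through its residual, so the
theorem holds for any solver. The tolerances need not decay geometrically:
square summability gives subsequence convergence, and the rate $O(k^{-\tau})$
with $\tau>1$ gives global convergence for semialgebraic problems.

\end{document}
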